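# Noise-Free Propagation of Means on Lie Groups: Second Order or Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many filters on Lie groups move their estimate along the noise-free trajectory. The group-theoretic mean leaves this trajectory by $O(\varepsilon^2)$ when the noise covariance has size $\varepsilon$. We ask whether another definition of the mean does better. We consider stochastic differential equations (SDEs) with state-independent coefficients and a known initial state, and means that are Hölder continuous in total variation. On every connected Lie group, either no such mean improves on the exponent $2$, or every exponent is attained. A finite linear system in the structure constants decides which case occurs. If the center meets the derived algebra trivially, the second case occurs exactly when every $\mathrm{ad}_x^3$ is a derivation, and exact propagation is then locally possible on the universal cover. Among compact connected groups, only $SU(2)^k\times\mathbb T^l$ has a mean that propagates exactly from all concentrated initial laws, even if no continuity is required.

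## I. Introduction

Prediction in a Kalman filter relies on a simple fact. If $dx=h(t)dt+H(t)dW$ in Euclidean space, the mean obeys $\dot\mu=h$ whatever the noise. The corresponding model on a Lie group $G$, used for odometry and gyroscope integration, is

$$g^{-1}dg=h(t)\,dt+H(t)\,dW. \tag{1}$$

Invariant filters such as [2] predict with its noise-free version,

$$\mu^{-1}\dot\mu=h(t). \tag{2}$$

The group-theoretic mean, defined by $\mathbb E\log(\mu^{-1}g)=0$, does not satisfy (2) in general. Ye and Chirikjian [1] derive its propagation equation, which contains a term produced by the noise. This paper asks whether that term belongs to the group or only to the choice of mean.

Earlier analyses fix a mean and compute its motion. Wang and Chirikjian [3] show that group-theoretic means compose to leading order. The first discrepancy is quadratic in the covariances, and it is written out for poses in [4] and for extended poses in [5]. Further corrections appear in [6], [7], and the competing definitions are surveyed in [8]. Normalized quaternion and dual quaternion averages are also well known [9], as is the linear equation for the expectation of a matrix representation [10]. We know of no earlier bound that applies to all means.

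Our obstruction is that noise with a varying covariance can imitate a drift. It comes from a lower-order term in a commutator, as does Groenewold's obstruction to quantization [13]. It leads to the condition that $\mathrm{ad}_x^3$ be a derivation. This condition is familiar from the theory of the identities of $\mathfrak{sl}_2$, due to Razmyslov [11], and it also arises for classical $R$-matrices [12].

*Contributions*: i) For every connected $G$, a known initial state and Hölder means, we show that the best order of agreement with (2) is $2$ or $\infty$, and we give a finite criterion (Theorem 4). ii) In the second case, we construct a locally exact mean when $G$ is simply connected and is either nilpotent or has a center meeting the derived algebra trivially (Theorem 5). iii) We classify the compact connected groups with an exact mean, assuming no regularity (Theorem 6).

## II. Background

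Let $G$ be a connected real Lie group with identity $e$ and Lie algebra $\mathfrak g$. Write $\mathfrak z$ for the center of $\mathfrak g$, and $\mathfrak g'=[\mathfrak g,\mathfrak g]$. Fix an inner product on $\mathfrak g$, and let $d$ be the associated right-invariant distance. Unimodularity is not needed.

The enveloping algebra $U$ is the algebra of left-invariant differential operators, with $(xf)(g)=\frac{d}{dt}f(g\exp tx)|_{t=0}$. Put $\{u,v\}=uv+vu$. By the Poincaré–Birkhoff–Witt (PBW) theorem, $U$ is the direct sum over $n\ge0$ of the spans of the powers $x^n$, $x\in\mathfrak g$. A linear map on $U$ is therefore the same as a sequence of homogeneous polynomial maps on $\mathfrak g$, namely its values on $x^n$. Let

$$\mathcal S=\operatorname{span}\{x^2:x\in\mathfrak g\}.$$

The Lie subalgebra $\mathcal N\subset U$ generated by $\mathcal S$ will be called the *noise algebra*.

An *input* is a bounded, piecewise continuous pair $(h,H)$ on $[0,1]$. It is an *$\varepsilon$-input* if $|h|\le1$ and $\|HH^T\|\le\varepsilon$. We read (1) through McKean–Gangolli injection, as in [1]. Its generator is $L_t=h(t)+\frac12\sum_jH_j(t)^2$, where the $H_j$ are the columns of $H$. Let $\bar g(t)$ solve (2) with $\bar g(0)=e$.

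Denote by $\mathcal C_r(g)$ the set of probability measures giving mass more than $1-r$ to the open ball of radius $r$ about $g$.

**Definition 1.** A *mean* is a map $M:\bigcup_g\mathcal C_r(g)\to G$, for some $r>0$, such that $M(\delta_g)=g$ and $M$ is Hölder continuous in total variation on each $\mathcal C_r(g)$.

**Definition 2.** A mean has *order* $\kappa$ if there is a constant $C$ such that

$$d\big(M(P),\bar g(1)\big)\le C\varepsilon^\kappa$$

for all small $\varepsilon$ and all $\varepsilon$-inputs. Here $P$ is the law of $g(1)$ when $g(0)=e$. The supremum of the orders of all means is denoted by $\kappa(G)$.

We use three standard facts.

**(F1) Expansion.** Let $D_0=1$ and $D_j=\int_{t_1<\dots<t_j}L_{t_1}\cdots L_{t_j}$. If $g(0)=e$ and $f$ has bounded left-invariant derivatives of all orders, iterating Dynkin's formula gives

$$\Big|\mathbb Ef(g(1))-\sum_{j<K}(D_jf)(e)\Big|\le\int_{t_1<\dots<t_K}\|L_{t_1}\cdots L_{t_K}f\|_\infty .$$

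Concatenating inputs multiplies the formal series $D=\sum D_j$. The term of $\log D$ with $j$ factors is an integral of iterated commutators of $L_{t_1},\dots,L_{t_j}$ [14].

**(F2) Smoothing** [15]. Let $S_t$ be the semigroup generated by $\frac12\sum E_i^2$, where $(E_i)$ is a basis of $\mathfrak g$. If $u\in U$ has degree at most $m$, then $\|uS_tf\|_\infty\le C_ut^{-m/2}\|f\|_\infty$ for $0<t\le1$ and $f\in C_0(G)$.

**(F3) Accessibility** [16]. Suppose a set $\mathcal X$ generates the Lie algebra of a connected Lie group. For every $\tau>0$, the set of finite products $\prod\exp(t_iX_i)$ with $X_i\in\mathcal X$, $t_i\ge0$ and $\sum t_i<\tau$ has nonempty interior.

## III. The Noise Algebra

This section decides when $\mathcal N$ contains a nonzero drift. The starting point is an identity in $U$, which is checked by expanding both sides:

$$4[x^3,y]=3\big[x^2,\{x,y\}\big]+\mathrm{ad}_x^3y. \tag{3}$$

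**Definition 3.** A *corrector of degree $n$* is a homogeneous polynomial map $T_n:\mathfrak g\to\mathfrak g$ of degree $n$ such that

$$\partial_{[x,y]}T_n(x)=\mathrm{ad}_x^ny\qquad\text{for all }x,y\in\mathfrak g, \tag{4}$$

where $\partial$ is the directional derivative.

The identity map is a corrector of degree $1$. For $n=3$, equation (4) is a finite linear system for the coefficients of $T_3$. By the Leibniz rule, $\mathrm{ad}_x^3$ is a derivation for every $x$ exactly when

$$\big[x,[[x,u],[x,v]]\big]=0\qquad\text{for all }x,u,v\in\mathfrak g. \tag{5}$$

We will compare $\mathfrak g$ with $\mathfrak{sl}_2$. There, with $B(x,y)=2\operatorname{tr}(xy)$ and $q(x)=B(x,x)$,

$$[x,[y,z]]=B(x,y)z-B(x,z)y,\qquad \mathrm{ad}_x^3=q(x)\,\mathrm{ad}_x, \tag{6}$$

and the matrix square of $x$ is $\frac14q(x)I$. In particular, $\mathfrak{sl}_2$ satisfies (5).

**Lemma 1.** Assume (5). Let $w$ be a Lie polynomial that is homogeneous of degree $n$ in $x$, is linear in each of $m$ further variables, and vanishes on $\mathfrak{sl}_2$. If $m=2$, or if $m=3$ and $n\ge3$, then $w$ vanishes on $\mathfrak g$.

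**Lemma 2.** If (5) holds, then $\mathfrak g$ has a corrector of every odd degree $n\ge5$.

Both lemmas are proved in the Appendix.

**Theorem 1.** The following conditions are equivalent:

- (a) $\mathfrak g\cap\operatorname{span}[\mathcal S,\mathcal S]=0$;
- (b) $\mathfrak g$ has a cubic corrector;
- (c) $\mathfrak g\cap\mathcal N=0$.

They imply (5). If $\mathfrak z\cap\mathfrak g'=0$, they are equivalent to (5).

*Proof.* Clearly (c) implies (a). Under (a), choose a linear map $\pi:U\to\mathfrak g$ that is the identity on $\mathfrak g$ and vanishes on $[\mathcal S,\mathcal S]$. The derivative of $x^n$ in the direction $[x,y]$ is $[x^n,y]$. By (3), $T_3(x)=4\pi(x^3)$ is a corrector, which gives (b).

Assume (b), and let $V_y$ denote differentiation along the vector field $x\mapsto[x,y]$. Then $[V_y,V_z]=V_{[y,z]}$ and $V_y(\mathrm{ad}_x^3)=[\mathrm{ad}_x^3,\mathrm{ad}_y]$. Applying the first relation to $T_3$ gives

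$$2\,\mathrm{ad}_x^3[y,z]-[y,\mathrm{ad}_x^3z]-[\mathrm{ad}_x^3y,z]=\mathrm{ad}_x^3[y,z].$$

Thus (5) holds, and Lemma 2 supplies correctors of all remaining odd degrees. Take $T_1(x)=x$. Define linear maps $\pi:U\to\mathfrak g$ and $\Phi:U\to\operatorname{End}\mathfrak g$ that vanish on even powers and satisfy

$$\pi(x^n)=2^{1-n}T_n(x),\qquad \Phi(x^n)=2^{1-n}\mathrm{ad}_x^n\qquad(n\text{ odd}). \tag{7}$$

By (4), $\pi([u,y])=\Phi(u)y$ for $u\in U$ and $y\in\mathfrak g$. Since $[u,y^2]=[\{u,y\},y]$, we obtain

$$\pi([x^n,y^2])=\Phi(\{x^n,y\})\,y. \tag{8}$$

The PBW decomposition commutes with Lie homomorphisms. Hence the right side of (8) is a Lie polynomial in $x,y$ that does not depend on $\mathfrak g$.

On $\mathfrak{sl}_2$, (6) shows that $\Phi(u)$ is commutation with the $2\times2$ matrix representing $u$. The right side of (8) is then the matrix $[x^n,y^2]$, which is zero. After polarizing in $y$, Lemma 1 with $m=2$ shows that (8) vanishes on $\mathfrak g$. So $\pi$ vanishes on $\mathcal S+[U,\mathcal S]\supset\mathcal N$. It is the identity on $\mathfrak g$, which gives (c).

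Finally, assume (5) and $\mathfrak z\cap\mathfrak g'=0$. Choose a linear map $R:\operatorname{End}\mathfrak g\to\mathfrak g$ with $R(\mathrm{ad}_p)=p$ for $p\in\mathfrak g'$. Since $[\mathrm{ad}_x^3,\mathrm{ad}_y]=\mathrm{ad}(\mathrm{ad}_x^3y)$, the map $T_3(x)=R(\mathrm{ad}_x^3)$ is a corrector. ∎

*Remark*: The implication from (a) to (c) is the source of the dichotomy. If single commutators of noise generators produce no drift, then longer commutators produce none either.

## IV. Propagation of Means on Lie Groups

Section A constructs means of high order, and Section B proves the matching barrier. Sections C and D treat exact propagation.

### A. Means of Arbitrary Order

**Theorem 2.** Every connected Lie group has a mean of order $2$. If $\mathfrak g$ has a cubic corrector, then $G$ has a mean of order $k+1$ for every $k\ge1$.

*Proof.* For $k=1$, let $\pi$ be the PBW projection of $U$ onto $\mathfrak g$. For $k>1$, use (7). In both cases $\pi(1)=0$, $\pi$ is the identity on $\mathfrak g$, and $\pi$ vanishes on iterated commutators of at most $k$ elements of $\mathcal S$, including $\mathcal S$ itself.

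Choose $\phi\in C_c^\infty(G,\mathfrak g)$ with

$$\phi(\exp x)=\sum_{n\le2k}\frac{\pi(x^n)}{n!}$$

for small $x$. Then $(u\phi)(e)=\pi(u)$ whenever $u$ has degree at most $2k$. Choose also $\chi\in C_c^\infty(G,[0,1])$ equal to $1$ near $e$. For independent samples $g_1,\dots,g_k$ from $P$, define

$$F(P,\mu)=\sum_{i=1}^kc_i\,\mathbb E\Big[\phi(g_1\mu^{-1}\cdots g_i\mu^{-1})\prod_{l\le i}\chi(g_l\mu^{-1})\Big],\qquad c_i=\frac{(-1)^{i-1}}{i}\binom ki. \tag{9}$$

Up to an additive constant, $\sum c_iz^i$ is the Taylor polynomial of degree $k$ of $\log z$ at $z=1$.

We first show that $F(P,\mu)=0$ defines a mean. Since $\sum ic_i=1$, we have $F(\delta_e,\exp(-x))=x+O(|x|^2)$. On a small fixed ball about $e$, the map $F(P,\cdot)$ tends to $F(\delta_e,\cdot)$ in $C^1$ as $r\to0$, uniformly for $P\in\mathcal C_r(e)$. For small $r$ it is therefore uniformly bi-Lipschitz on that ball. It has one zero $M(P)$ there, and this zero tends to $e$ as $r\to0$. Since $F$ is Lipschitz in $P$ for total variation, so is $M$.

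Right translation defines $M$ on every $\mathcal C_r(g)$. If $r\le\frac12$, two such sets overlap only when their centers are within $2r$. For small $r$, the definitions thus agree by uniqueness. Moreover,

$$d(M(P),\mu)\le C|F(P,\mu)|\qquad\text{for }P\in\mathcal C_r(\mu). \tag{10}$$

Now take an $\varepsilon$-input. The process $g(t)\bar g(t)^{-1}$ solves (1) with zero drift and with $H$ replaced by $\mathrm{Ad}_{\bar g(t)}H$. Its generator lies in $\mathcal S$ and is uniformly $O(\varepsilon)$. Let $D$ be its formal series.

Apply (F1) to bump functions. The endpoint of this process lies outside any fixed neighborhood of $e$ with probability $O(\varepsilon^{k+1})$. Hence $P\in\mathcal C_r(\bar g(1))$ for small $\varepsilon$, and the factors $\chi$ in $F(P,\bar g(1))$ can be dropped at that cost.

A product of $i$ independent copies of the endpoint has series $D^i$. By (F1),

$$F(P,\bar g(1))=\pi\big([\log D]_{\le k}\big)+O(\varepsilon^{k+1}),$$

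where the bracket keeps the terms with at most $k$ factors. These terms are integrals of iterated commutators, so $\pi$ annihilates them. Inequality (10) completes the proof. ∎

*Remark*: For $k=1$, the construction gives the group-theoretic mean with a smooth cut-off. For $k=2$, it uses the modified logarithm $\phi(\exp x)=x+\frac1{24}T_3(x)$ and pairs of samples.

### B. The Second-Order Barrier

**Theorem 3.** If $\mathfrak g$ has no cubic corrector, then no mean has order greater than $2$.

*Proof.* By Theorem 1 there is a nonzero $z\in\mathfrak g\cap\operatorname{span}[\mathcal S,\mathcal S]$. Fix $K\ge3$ and a formal variable $\eta$. In $U[\eta]/(\eta^K)$, the elements $\eta x^2$ generate a finite-dimensional nilpotent Lie algebra that contains $\eta^2z$.

Apply (F3) to the corresponding group. Multiplying an interior point of the accessible set by $e^{c\eta^2z}$, for small $c>0$, gives another accessible point. Hence there are finitely many $a_i,b_j\in\mathfrak g$ such that

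$$\Big(\prod_ie^{\eta a_i^2}\Big)e^{c\eta^2z}=\prod_je^{\eta b_j^2}\pmod{\eta^K}. \tag{11}$$

Fix $\delta>0$ and put $\eta=\varepsilon^{1+\delta}$. We construct two inputs. On $[0,\frac12]$, each runs through the factors on one side of (11), using one subinterval per factor. On $[\frac12,1]$, both have $h=0$ and $HH^T=\varepsilon I$. For small $\varepsilon$, both are $\varepsilon$-inputs. Their noise-free endpoints are $\exp(c\eta^2z)$ and $e$. Let $P$ and $P'$ be the laws of their endpoints.

Take $f\in C_0(G)$ with $|f|\le1$, and apply (F1) on $[0,\frac12]$ to $S_{\varepsilon/2}f$. By (11), all terms of order below $\eta^K$ cancel. The remaining terms involve at most $2K$ derivatives, so (F2) gives

$$\|P-P'\|_{TV}\le C\eta^K\varepsilon^{-K}=C\varepsilon^{\delta K}. \tag{12}$$

Suppose $M$ has order $\kappa$ and Hölder exponent $\theta$ on $\mathcal C_r(e)$. This set contains both laws for small $\varepsilon$. By the triangle inequality,

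$$\varepsilon^{2+2\delta}\le C\big(\varepsilon^\kappa+\varepsilon^{\theta\delta K}\big).$$

Choosing $K$ with $\theta\delta K>2+2\delta$ yields $\kappa\le2+2\delta$. Since $\delta$ is arbitrary, $\kappa\le2$. ∎

*Remark*: The barrier is a lack of information. The two laws agree to any prescribed polynomial accuracy, while their noise-free endpoints are of order $\varepsilon^{2+2\delta}$ apart.

Theorems 1–3 give the main result.

**Theorem 4.** For every connected Lie group,

$$\kappa(G)=\begin{cases}\infty&\text{if }\mathfrak g\text{ has a cubic corrector},\\2&\text{otherwise.}\end{cases}$$

The first case requires $\mathrm{ad}_x^3$ to be a derivation for every $x\in\mathfrak g$. This condition is also sufficient when $\mathfrak z\cap\mathfrak g'=0$.

### C. Exact Propagation

**Theorem 5.** Let $G$ be simply connected and let $\mathfrak g$ have a cubic corrector. Assume that $\mathfrak g$ is nilpotent or that $\mathfrak z\cap\mathfrak g'=0$. Then there are a finite-dimensional representation $\rho$ and a smooth $\mathfrak g$-valued function $\psi$, defined near the identity matrix, with the following properties.

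- For small $x$, $\psi(\rho(\exp x))=x$.
- Let $g$ solve (1) with any input, with $g(0)$ independent of $W$ and $\mathbb E\|\rho(g(0))\|<\infty$. Let $\mu$ solve (2). Then $\psi\big(\mathbb E\rho(g(t)\mu(t)^{-1})\big)$ is constant while its argument stays in the domain of $\psi$.

Thus the point $\mu$ defined locally by $\psi(\mathbb E\rho(g\mu^{-1}))=0$ obeys (2) exactly.

*Proof.* We first find $\rho$ such that

$$\rho(z)\notin\rho(\mathcal N)\qquad\text{for every nonzero }z\in\mathfrak g. \tag{13}$$

If $J\subset U$ is a right ideal of finite codimension, right multiplication on $U/J$ gives a representation whose kernel lies in $J$.

Suppose $\mathfrak g$ is nilpotent of class $c$. In (7) we may take $T_n=0$ for large $n$. A product of $m$ elements of $\mathfrak g$ has PBW components only in degrees at least $m/c$. Hence $\pi$ vanishes on a high power $J$ of the augmentation ideal. If $z-n\in J$ with $n\in\mathcal N$, then $z=\pi(z-n)=0$.

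Suppose instead that $\mathfrak z\cap\mathfrak g'=0$. The Appendix proves that, with $Y=\mathrm{ad}_y$,

$$4\Phi(uy^2)=Y^2\Phi(u)+\Phi(u)Y^2-Y\Phi(u)Y. \tag{14}$$

So $\ker\Phi$ is stable under right multiplication by $\mathcal S$. It contains $1$, and hence it contains $\mathcal N$. Because $\mathfrak g\mathfrak g\subset\mathcal S+\mathfrak g$, the space

$$J=\{u:\Phi(u)=0,\ \Phi(u\mathfrak g)=0\}$$

is a right ideal of finite codimension. If $z-n\in J$, then $\mathrm{ad}_z=\Phi(z-n)=0$, so $z\in\mathfrak z$. Add to this representation a faithful representation of $\mathfrak g/\mathfrak g'$ by matrices whose pairwise products vanish. That summand annihilates $\mathcal N$ and forces $z\in\mathfrak g'$. This proves (13).

Since $G$ is simply connected, $\rho$ integrates to $G$. Write the matrix space as $\mathfrak c\oplus\rho(\mathfrak g)\oplus\rho(\mathcal N)$. Every matrix near $I$ is uniquely $m=e^ae^{\rho(x)}e^b$ with small $a\in\mathfrak c$, $x\in\mathfrak g$ and $b\in\rho(\mathcal N)$. Set $\psi(m)=x$. As $\rho(\mathcal N)$ is a Lie algebra, $\psi$ is locally constant along the vector fields $m\mapsto m\rho(n)$, $n\in\mathcal N$.

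The matrix $m(t)=\mathbb E\rho(g(t)\mu(t)^{-1})$ satisfies

$$\dot m=m\,\rho\Big(\tfrac12\sum_j(\mathrm{Ad}_\mu H_j)^2\Big),$$

so it moves along these fields. ∎

### D. Compact Groups

Call an arbitrary map $M:\mathcal C_r(e)\to G$ *exact* if $M(P_1)=M(P_0)\bar g(1)$ whenever the laws $P_t$ of a solution of (1) stay in $\mathcal C_r(e)$ for $0\le t\le1$. No regularity of $M$ is assumed.

**Theorem 6.** A compact connected Lie group has an exact map, for some $r>0$, if and only if it is isomorphic to $SU(2)^k\times\mathbb T^l$ with $k,l\ge0$.

*Proof.* On such a product, normalize the quaternionic or complex expectation of each factor. Squares of imaginary quaternions are real, so the noise changes only the length of this expectation. The resulting map is exact for small $r$.

Conversely, let $M$ be exact, and use an invariant inner product. By the Peter–Weyl theorem, some $P_0\in\mathcal C_{r/2}(e)$ has a density that is a matrix coefficient of a finite-dimensional unitary representation $\rho$. Then $P_1$ depends on the input only through $\mathbb E\rho(g(0)^{-1}g(1))$.

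Suppose (13) fails for some $z$. Apply (F3) to the connected matrix group with Lie algebra $\rho(\mathcal N)$. This gives

$$\Big(\prod e^{\rho(a_i^2)}\Big)e^{c\rho(z)}=\prod e^{\rho(b_j^2)},$$

with $c>0$, $\sum|a_i|^2$ and $\sum|b_j|^2$ as small as we wish. The two corresponding inputs keep $P_t$ in $\mathcal C_r(e)$, by (F1). They give the same $P_1$ but different $\bar g(1)$, a contradiction. Hence (13) holds.

By Theorem 1, $\mathfrak g$ satisfies (5). Therefore every simple ideal $\mathfrak s$ is $\mathfrak{su}(2)$, by the eigenvalue test (15) below. Let $C$ and $C'$ be the sums of the squares of orthonormal bases of $\mathfrak s$ and $\mathfrak s^\perp$. Let $c_0$ be the scalar by which $C$ acts on $\mathbb C^2$. Consider the linear space

$$\mathcal Z=\{u\text{ central in }U:\ u\mathfrak s\subset\mathcal N\}.$$

It is closed under products, because $[ux,u'y]=uu'[x,y]$. It contains $C'$, because $wx\in\mathcal S$ and $[wx,wy]=w^2[x,y]$ for $w\in\mathfrak s^\perp$ and $x,y\in\mathfrak s$.

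It also contains $C-c_0$. Indeed, the commutators of squares of elements of $\mathfrak s$ span an $\mathfrak s$-submodule of $U(\mathfrak s)$ in degree at most $3$. By (3), its PBW projection to $\mathfrak s$ is nonzero, so it contains a copy of the adjoint module. In degree at most $3$, every such copy has the form $(\alpha C+\beta)\mathfrak s$. The submodule acts as zero on $\mathbb C^2$, so $\alpha c_0+\beta=0$.

Thus $u=(C-c_0)^2+C'^2$ lies in $\mathcal Z$. It acts by a real scalar on each irreducible constituent of $\rho$. This scalar is zero only for the representation $\mathbb C^2$ of $\mathfrak s$ on which $\mathfrak s^\perp$ acts trivially. If that constituent were absent, some real polynomial in $u$ without constant term would act as $I$. This would give $\rho(\mathfrak s)\subset\rho(\mathcal N)$, contrary to (13).

Consequently, the projection of $\mathfrak g$ onto each simple ideal integrates to $G$, and we obtain a homomorphism $G\to SU(2)^k$. Since $SU(2)^k$ is simply connected, the inclusion $\mathfrak{su}(2)^k\subset\mathfrak g$ integrates to a section with normal image. Hence $G$ is the direct product of $SU(2)^k$ and the kernel. The kernel is compact and connected with abelian Lie algebra, so it is a torus. ∎

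## V. Examples

Identity (5) passes to the complexification, where it gives an eigenvalue test:

$$[x,u]=\alpha u,\quad[x,v]=\beta v,\quad[u,v]\ne0\quad\Longrightarrow\quad\alpha\beta(\alpha+\beta)=0. \tag{15}$$

### A. Groups with the Barrier

A complex simple Lie algebra of rank at least two has two roots whose sum is a root. It fails (15) for generic $x$ in a Cartan subalgebra (compare [12]). So a semisimple group has $\kappa(G)=\infty$ exactly when its complexified Lie algebra is a sum of copies of $\mathfrak{sl}_2$.

For $SE(n)$ with $n\ge4$, take $x$ with two generic rotation rates $\theta_1,\theta_2$. A complexified rotation of weight $i(\theta_1+\theta_2)$ carries a translation of weight $-i\theta_2$ to one of weight $i\theta_1$, so (15) fails.

For the similarity group $Sim(3)$, let $x$ be a rotation plus a dilation. Take for $u$ a complexified rotation of nonzero weight, and for $v$ the translation along the axis. Again (15) fails.

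For the Galilean group, denote rotations, boosts, translations and time translation by $J_i,K_i,P_i,\tau$, with $[\tau,K_i]=P_i$. At $x=J_3+\tau$, $u=J_1$ and $v=K_3$, the left side of (5) equals $P_2\neq0$.

### B. Groups without the Barrier

The extended pose algebra $\mathfrak{se}_k(3)$ is $\mathfrak{so}(3)\otimes A$ for a commutative algebra $A$. It therefore satisfies (5), and its center is trivial.

If $\mathfrak g'$ is abelian, let $p$ be a linear projection of $x$ onto $\mathfrak g'$. Then $T_3(x)=\mathrm{ad}_{x-p}^2p$ is a corrector.

| Group | $\kappa=\infty$ | $\kappa=2$ |
|---|---|---|
| $SO(n)$ | $n\le4$ | $n\ge5$ |
| $SE(n)$ | $n\le3$ | $n\ge4$ |
| $SU(n)$, $SL(n,\mathbb R)$ | $n=2$ | $n\ge3$ |
| Other groups | $SE_k(3)$; groups with $\mathfrak g'$ abelian | $Sim(3)$; the Galilean group |

On $SO(3)$ the cubic corrector is $T_3(x)=-|x|^2x$, and means of every order exist. By Theorem 6, however, exact propagation from all concentrated initial laws is impossible on $SO(3)$, although it is possible on the double cover $SU(2)$.

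## VI. Conclusions & Future Work

For state-independent inputs and a known initial state, the best order with which a Hölder mean can follow the noise-free model is either two or infinite. A cubic equation on the Lie algebra decides between the two cases. When it is solvable, the second-order bias comes from the choice of mean. When it is not, no such mean improves the exponent.

Exact propagation is not classified here for all noncompact groups. In particular, the case of non-nilpotent algebras with $\mathfrak z\cap\mathfrak g'\ne0$ is left open. State-dependent drifts, and the effect of these means on the fusion step, also remain to be studied.

## VII. Appendix

### A. Proof of Lemma 1

Call the further variables $y_i$, and let $a_i$ denote the substitution $y_i\mapsto[x,y_i]$. These operators commute, and their sum $a$ acts as $\mathrm{ad}_x$. They preserve the property of vanishing on a given Lie algebra. In $\mathfrak{sl}_2$, choose a basis $e_0,e_\pm$ with $[e_0,e_\pm]=\pm e_\pm$.

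If $m=2$, then $w=f(a_1,a_2)[y_1,y_2]$ with $f$ homogeneous. Evaluate at $x=e_0$ on the pairs $(e_0,e_+)$, $(e_+,e_0)$ and $(e_+,e_-)$. This shows that $a_1a_2(a_1+a_2)$ divides $f$, so (5) gives the claim.

If $m=3$, then $w$ is a combination, with coefficients in $\mathbb R[a_1,a_2,a_3]$, of $A_1=[y_1,[y_2,y_3]]$ and its cyclic images $A_2,A_3$. These satisfy $A_1+A_2+A_3=0$. Put $\xi_i=a-a_i$. Identity (5) and its linearization in $x$ give

$$a_2a_3\xi_1A_1=0,\qquad aa_1\xi_1A_1=0,\qquad a_1a_2A_3=a(a_1A_1+a_2A_2),$$

together with their cyclic images. We calculate modulo these relations, which hold on both $\mathfrak g$ and $\mathfrak{sl}_2$.

Since $a_1a_2+aa_3=\xi_1\xi_2$, the third relation gives

$$\xi_1\xi_2A_3=\xi_2\xi_3A_1=\xi_3\xi_1A_2=\sigma,\qquad\text{where }\sigma=a\sum_ia_iA_i.$$

The sum of the first two relations is $\xi_1\sigma=0$. By symmetry, every $\xi_i$ annihilates $\sigma$. Since $4aa_1=(\xi_2+\xi_3)^2-\xi_1^2$, the second relation becomes

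$$\xi_1(\xi_1^2-\xi_2^2-\xi_3^2)A_1=0. \tag{16}$$

Now consider monomials in the $\xi_i$ of degree $n\ge3$.

- A monomial involving all three variables annihilates every $A_i$.
- A monomial involving exactly $\xi_1,\xi_2$ annihilates $A_3$, so it has opposite values on $A_1$ and $A_2$. Also, (16) gives $\xi_1\xi_2(\xi_1^2-\xi_2^2)A_1=0$.
- By (16), $\xi_1^nA_1$ reduces to monomials in two variables.

Hence $w$ reduces to a linear combination of

$$\xi_1^nA_2,\qquad\xi_1^{n-1}\xi_2A_1,\qquad\xi_1^{n-2}\xi_2^2A_1$$

and their cyclic images.

These nine elements are linearly independent on $\mathfrak{sl}_2$. To see this, take $x=e_0$. At $(y_1,y_2,y_3)=(e_-,e_+,e_+)$ we have $\xi=(2,0,0)$, and only $\xi_1^nA_2$ is nonzero. This and its cyclic versions eliminate three coefficients. At $(e_0,e_0,e_+)$ and $(e_-,e_+,e_0)$ we have $\xi=(1,\pm1,0)$ and $A_1\ne0$. These evaluations and their cyclic versions eliminate the other six. Therefore $w$ reduces to zero. ∎

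### B. Proof of Lemma 2

Let $n=2k+1$ with $k\ge2$. For $t\in\mathfrak g$, put $\Delta=\mathrm{ad}_t^{2k-1}$ and

$$Q_t(u,v)=\mathrm{ad}_t^{2k}[u,v]+(-1)^k[\mathrm{ad}_t^ku,\mathrm{ad}_t^kv],$$

$$\omega_t(w,u,v)=\tfrac1{2k}\partial_wQ_t(u,v)-[w,\Delta[u,v]].$$

Here $\partial$ acts only on the subscript $t$. On $\mathfrak{sl}_2$, (6) gives

$$Q_t(u,v)=q(t)^k[u,v],\qquad\omega_t(w,u,v)=q(t)^{k-1}B(w,[u,v])\,t.$$

The following statements therefore hold on $\mathfrak{sl}_2$:

1. $Q_t(y,[u,v])=[y,Q_t(u,v)]$.
2. $Q_t(y,\cdot)$ is a derivation.
3. $\partial_{[t,y]}Q_t=0$.
4. $\omega_t$ is alternating.

Each is an identity of degree at least $3$ in $t$ that is linear in three other variables. By Lemma 1, they hold on $\mathfrak g$.

We next prove that

$$\omega_t(w,y,[u,v])=\omega_t(u,v,[w,y]). \tag{17}$$

Put $W=\mathrm{ad}_w$. By 4, $\frac1{2k}\partial_wQ_t(w,\cdot)=W\Delta W$. Differentiating 2 shows that this operator is a derivation. Differentiating 1 gives

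$$\omega_t(w,y,[w,v])=[y,W\Delta Wv]-W\Delta[y,Wv].$$

Exchanging $y$ and $v$ and subtracting yields $W\Delta W[y,v]-W\Delta W[y,v]=0$. So the difference of the two sides of (17) vanishes when $u=w$. It is also skew in $(w,y)$ and in $(u,v)$, and hence it is alternating in all four variables. Exchanging the two pairs is an even permutation, but it reverses the sign of this difference. The difference is therefore zero.

Regard $Q_t$ and $\omega_t(w,\cdot,\cdot)$ as linear maps on $\Lambda^2\mathfrak g$. Write $[\alpha]\in\mathfrak g'$ for the bracket of $\alpha\in\Lambda^2\mathfrak g$. By (17), there is a symmetric bilinear map $\beta_t:\mathfrak g'\times\mathfrak g'\to\mathfrak g$ with

$$\omega_t(p,\alpha)=\beta_t(p,[\alpha])\qquad(p\in\mathfrak g').$$

If $[\alpha]=0$, the definition of $\omega_t$ now gives $\partial_pQ_t(\alpha)=0$ for all $p\in\mathfrak g'$. Hence

$$Q_{t+p}(\alpha)=Q_t(\alpha)\qquad(p\in\mathfrak g',\ [\alpha]=0). \tag{18}$$

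Choose a linear map $\lambda:\mathfrak g\to\Lambda^2\mathfrak g$ with $[\lambda p]=p$ on $\mathfrak g'$. For $x\in\mathfrak g$, set $p=[\lambda x]$ and $s=x-p$, and define

$$T_n(x)=Q_x(\lambda x)-Q_s(\lambda x)+\mathrm{ad}_s^{2k}p-\tfrac12\beta_s(p,p).$$

This map is homogeneous of degree $n$. Differentiate it in the direction $r=[x,y]$. The derivatives of $s$ and $p$ are $0$ and $r$, and the derivative of $Q_x$ is zero by 3. Also, $\lambda r-x\wedge y$ has zero bracket, so (18) gives

$$\partial_rT_n(x)=Q_x(x,y)-Q_s(x,y)+\mathrm{ad}_s^{2k}r-\beta_s(p,r).$$

The first term is $\mathrm{ad}_x^ny$. By Euler's formula for homogeneous maps, the next two terms sum to $-\omega_s(s,x,y)$. The last term is $-\omega_s(p,x,y)$. Since $s+p=x$ and $\omega_s(x,x,y)=0$, equation (4) follows. ∎

### C. Proof of Identity (14)

It suffices to take $u=x^n$. For $n=0$, both sides vanish.

For $n=1$, put $X=\mathrm{ad}_x$ and use

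$$xy^2=\tfrac13(xy^2+yxy+y^2x)+\tfrac12[x,y^2]+\tfrac16[y,[y,x]].$$

The middle term lies in $\mathcal S$. Therefore

$$\Phi(xy^2)=\tfrac1{12}(XY^2+YXY+Y^2X)+\tfrac16(XY^2-2YXY+Y^2X),$$

which is (14).

For $n=2$, the right side vanishes. The antipode of $U$ fixes $\{x^2,y^2\}$, so this element has only even PBW components and lies in $\ker\Phi$. Put $v=\{x^2,y\}$. It has degree at most $3$, so $\Phi(v)$ is a derivation. By equivariance of $\Phi$ and the vanishing of (8),

$$\Phi([x^2,y^2])=\Phi([v,y])=[\Phi(v),Y]=\mathrm{ad}(\Phi(v)y)=0.$$

Thus $\Phi(x^2y^2)=0$.

For $n\ge3$, polarize (14) in $y$ and apply it to a vector. By Lemma 1 with $m=3$, it suffices to check the result on $\mathfrak{sl}_2$. There $\Phi$ factors through the $2\times2$ matrices, and $x^n$ acts as a multiple of $1$ or of $x$. The claim follows from the cases $n=0,1$. ∎
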